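\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\1{\mathbf{1}}
\def\Y{\mathcal{Y}}
\def\Pc{\mathcal{P}}
\def\Fc{\mathcal{F}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Composite Local Bregman Divergences\\ without Strict Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local scoring rules fit unnormalized models on a discrete sample space. Their consistency rests on the
coincidence axiom for a composite local Bregman divergence, which is built from a neighborhood graph and
convex local potentials. Kanamori and Takenouchi gave sufficient conditions for the axiom when the potentials
are strictly convex or pseudo-spherical. We treat much larger classes of potentials and obtain necessary and
sufficient conditions. The main result is a classification for symmetric real-analytic potentials. On a
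connected regular graph, every non-affine convex potential of this kind identifies almost every distribution,
apart from two exceptional families on bipartite graphs, which identify none. On a connected non-bipartite
graph, strict Schur convexity gives the axiom for all distributions. We also prove a maximum principle for
arbitrary differentiable convex potentials. It contains both earlier theorems and shows that the extended
composite likelihood needs no rank condition. When only some points carry a potential, a partition inequality
decides identification almost everywhere for the standard scores, whereas deciding it everywhere is coNP-hard.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The aim of this paper is to determine when a local scoring rule on a finite sample space identifies the
distribution of the data. Such a rule compares the probability of an observed point only with the
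probabilities of nearby points, so the normalization constant cancels. Pseudo-likelihood~\cite{besag},
composite likelihood~\cite{lindsay} and ratio matching~\cite{hyv} are the classical instances, and
Dawid et al.~\cite{dlp} described the general structure of these rules.

The closest work to ours is that of Kanamori and Takenouchi~\cite{kt}. They attached convex local potentials
to the points of a neighborhood graph and added up the resulting Bregman divergences. They proved that the sum
vanishes only at $p=q$, under a connectivity condition, in two cases: all potentials are strictly convex, or
all are pseudo-spherical. They also observed that the pseudo-spherical score fails on the hypercube. Later work
has stayed within the strictly convex case. Meng et al.~\cite{meng} showed that the probability ratios along
the edges of a connected graph determine the distribution. Koehler et al.~\cite{khr} gave quantitative bounds
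for pseudo-likelihood and ratio matching. Nagai and Yano~\cite{ny} proved strict propriety for scores built
from a general linear operator, assuming a strictly concave generator and identifiability of the operator.
In all these arguments, a vanishing divergence forces local probability ratios to agree, and the ratios are
chained along paths. Without strict convexity a local term need not determine any ratio.

We show that the graph usually makes up for what the individual terms lose. Our main result,
Theorem~\ref{thm:main}, takes the following form on a connected $d$-regular graph with $d\geq2$, such as the
hypercube. Let every point carry the same non-affine convex potential $F$, symmetric and real-analytic on
$\Rbb_{++}^d$. Then almost every distribution is identified, unless the graph is bipartite and $F(u)$ is, up
to an additive constant, a 1-homogeneous function of $u$ or of $u+\1$. In these two cases no distribution is
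identified. The first exception contains the counterexample of~\cite{kt}, and the second appears to be new.
The theorem itself allows irregular graphs and different potentials at different points, and it gives the
coincidence axiom for all distributions when the graph is non-bipartite and the potentials are strictly
Schur-convex.

Three further results complete the picture. Theorem~\ref{thm:max} gives a sufficient condition for arbitrary
differentiable convex potentials and includes both theorems of~\cite{kt}. Theorem~\ref{thm:partition} is an
exact criterion for almost everywhere identification that covers every mixture of the scores in~\cite{kt},
placed on any subset of the sample space. Theorem~\ref{thm:hard} shows that no efficient criterion of this
generality exists for identification everywhere, unless $\mathrm{P}=\mathrm{NP}$.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:flat} studies the directions in which a
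potential is affine and proves a zero--one law. The conditions on the neighborhood system are derived in
Section~\ref{sec:main} and applied to particular scores in Section~\ref{sec:examples}.
Section~\ref{sec:conclusion} lists what remains open. Two longer proofs are given in the appendices.

\section{Preliminaries}
\label{sec:prelim}

We use the notation of~\cite{kt}, and theorem numbers quoted from that paper refer to its arXiv version.
The sample space $\Y$ has $N\geq2$ points, $\Fc=\Rbb_{++}^{\Y}$, and $\Pc\subset\Fc$ is the set of positive
probability vectors. The neighborhood system is a simple undirected graph $G=(\Y,E)$. The neighbors of $y$
form the set $b(y)$, and $n(y)=b(y)\cup\{y\}$. We write $\1$ for the all-one vector and $e_z$ for a unit
vector. Quotients and inequalities of vectors are taken coordinatewise, and a vector is \emph{positive} if all
its coordinates are. Analytic means real-analytic. A statement holds for \emph{almost every} point of an open
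convex set if it holds outside the zeros of a nonzero analytic function. The exceptional set is then nowhere
dense and has Lebesgue measure zero.

\subsection{Composite Local Bregman Divergences}

For a differentiable convex function $F$ on an open convex set, let
$D_F(u,v)=F(u)-F(v)-\nabla F(v)\cdot(u-v)$. The equality $D_F(u,v)=0$ says that $u$ minimizes the convex
function $x\mapsto F(x)-\nabla F(v)\cdot x$. Hence
\begin{align}
 \label{eq:vanish}
 D_F(u,v)=0\ \Longleftrightarrow\ \nabla F(u)=\nabla F(v)\ \Longleftrightarrow\ F\text{ is affine on }[u,v].
\end{align}

Let $\Y_0\subset\Y$ be a nonempty set of non-isolated points. Each $y\in\Y_0$ carries a differentiable convex
\emph{local potential} $\phi_y:\Rbb_{++}^{b(y)}\to\Rbb$, and $\Phi$ denotes the collection of them. Put
$u_y(f)=f_{b(y)}/f_y$. The composite local Bregman divergence is
\begin{align*}
 D_\Phi(f,g)=\sum_{y\in\Y_0}f_y\,d_y(f,g),\qquad d_y(f,g)=D_{\phi_y}(u_y(f),u_y(g)).
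\end{align*}
By \cite[Section~3]{kt}, it is the Bregman divergence of the convex function
$\phi(f)=\sum_{y\in\Y_0}f_y\phi_y(u_y(f))$, and it is the excess expected loss of the proper homogeneous score
$S_\Phi(y,f)=-\partial_y\phi(f)$. For $h=g/f$ we have
\begin{align}
 \label{eq:ratio}
 u_y(g)-u_y(f)=\frac{1}{f_yh_y}\big(f_z(h_z-h_y)\big)_{z\in b(y)}.
\end{align}

\subsection{Identification and the Coincidence Axiom}

\begin{definition}
 A distribution $p\in\Pc$ is \emph{identified} if $q=p$ is the only $q\in\Pc$ with $D_\Phi(p,q)=0$.
 The \emph{coincidence axiom} holds if every $p\in\Pc$ is identified, that is, if $S_\Phi$ is strictly proper.
\end{definition}

Identification of the true distribution $p$ is all that consistency requires. Indeed, let $\hat p$ be the
empirical distribution of an i.i.d.\ sample from $p$, and let $\hat q\in\Pc$ have an empirical score no larger
than that of $p$. Then $D_\Phi(\hat p,\hat q)\leq D_\Phi(\hat p,p)\to0$ almost surely. The function
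$D_\Phi(\hat p,\cdot)$ is nondecreasing along rays from $\hat p$. If $\|\hat q-\hat p\|\geq\varepsilon$
infinitely often for a small $\varepsilon>0$, compactness therefore gives a $q$ at distance $\varepsilon$ from
$p$ with $D_\Phi(p,q)=0$. So $\hat q\to p$ when $p$ is identified.

The pseudo-spherical potential is $\phi_y(u)=\|u\|_{1+\gamma}$ with $\gamma>0$. Put $\nu(y)=b(y)$ for this
potential and $\nu(y)=n(y)$ for a strictly convex one. In both cases $d_y(f,g)=0$ holds exactly when $g/f$ is
constant on $\nu(y)$. Theorems~3 and~5 of~\cite{kt} assume that all potentials are of the same one of these two
kinds. They state that the coincidence axiom holds if the sets $\nu(y)$, $y\in\Y_0$, cover $\Y$ and have a
connected intersection graph.

\section{Flat Directions of Local Potentials}
\label{sec:flat}

Let $F$ be analytic and convex on an open convex set $U\subset\Rbb^d$. Put
$Z(u)=\{v\in U\,|\,\nabla F(v)=\nabla F(u)\}$, and let $L_F(u)$ be the linear span of $Z(u)-u$. Its elements
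are the \emph{flat directions} at $u$. Let $k(F)$ be the smallest nullity of $\nabla^2F$ on $U$. The next lemma
collects standard facts; compare Rockafellar's faithfully convex functions~\cite{rock} and the flat leaves of
Hartman and Nirenberg~\cite{hn}.

\begin{lemma}
 \label{lem:flat}
 \begin{enumerate}
  \item[(a)] $Z(u)=U\cap(u+L_F(u))$. Hence $L_F$ is constant on $Z(u)$, and $L_F(u)\subset\ker\nabla^2F(u)$.
  \item[(b)] If $u_n\to u\in U$, $w_n\to w$ and $w_n\in L_F(u_n)$, then $w\in L_F(u)$.
  \item[(c)] For almost every $u$ the nullity of $\nabla^2F(u)$ is $k(F)$, and whenever it is,
  $L_F(u)=\ker\nabla^2F(u)$. For every $u$ we have $\dim L_F(u)\geq k(F)$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 (a) The set $Z(u)$ is convex by \eqref{eq:vanish}. If a line meets it in a nondegenerate segment, analyticity
 makes $\nabla F$ constant on the whole intersection of the line with $U$. Apply this to the lines in
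 $u+L_F(u)$ through a relative interior point of $Z(u)$.

 (b) Pass to the limit in $\nabla F(u_n+tw_n)=\nabla F(u_n)$ for a small $t>0$.

 (c) The nullity is $k(F)$ wherever the sum of the squared minors of order $d-k(F)$ is nonzero. Near such a
 point, the constant rank theorem shows that the level sets of $\nabla F$ have dimension $k(F)$. With (a), this
 gives $L_F(u)=\ker\nabla^2F(u)$. These points are dense, so the last claim follows from (b) by taking limits
 of orthonormal bases.
\end{proof}

Suppose now that all local potentials are analytic. Write $L_y=L_{\phi_y}$, and for $f\in\Fc$ define
\begin{align*}
 H(f)=\Big\{h\in\Rbb^{\Y}\,\Big|\,\big(f_z(h_z-h_y)\big)_{z\in b(y)}\in L_y(u_y(f))\text{ for all }y\in\Y_0\Big\}.
\end{align*}
This linear space contains the constants and does not change when $f$ is rescaled. By \eqref{eq:ratio} and
Lemma~\ref{lem:flat}(a), $D_\Phi(p,q)=0$ holds if and only if $q/p\in H(p)$. Any nonconstant $h\in H(p)$ can be
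shifted and scaled into such a quotient. Thus
\begin{align}
 \label{eq:H}
 p\text{ is identified}\ \Longleftrightarrow\ H(p)\text{ contains only constants}.
\end{align}

\begin{theorem}[Zero--one law]
 \label{thm:01}
 If all local potentials are analytic, then either almost every $p\in\Pc$ is identified or none is.
\end{theorem}
\begin{proof}
 Apply Lemma~\ref{lem:flat} to the restriction $F$ of $\phi$ to $\Pc$. By \eqref{eq:vanish}, $p$ is identified
 exactly when $L_F(p)=\{0\}$. This holds for almost every $p$ if $k(F)=0$, and for no $p$ if $k(F)\geq1$.
\end{proof}

\section{Coincidence Axiom and Neighborhood Systems}
\label{sec:main}

We begin with a condition that needs neither analyticity nor symmetry. We then classify the symmetric analytic
potentials for $\Y_0=\Y$, and finally turn to an arbitrary set $\Y_0$.

\subsection{General Convex Local Potentials}

A local term that determines no ratio may still control where $q/p$ attains its maximum. Call
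$h\in\Rbb_{++}^{n(y)}$ \emph{admissible at $y$} if it is the restriction of $g/f$ for some $f,g\in\Fc$ with
$d_y(f,g)=0$. Define a directed graph $\Gamma_\Phi$ on $\Y$ as follows. There is an arc $x\to x'$ if, for some
$y\in\Y_0$ with $x,x'\in n(y)$, every vector admissible at $y$ that attains its maximum at $x$ also attains it
at $x'$. The argument below is the discrete maximum principle, familiar from Perron--Frobenius theory. Berry et
al.~\cite{bgh} used a directed graph in a similar way to invert demand systems.

\begin{theorem}
 \label{thm:max}
 If some point is reachable in $\Gamma_\Phi$ from every point, then the coincidence axiom holds.
\end{theorem}
\begin{proof}
 Let $r$ be such a point and let $D_\Phi(p,q)=0$. The restriction of $q/p$ to $n(y)$ is admissible at every
 $y\in\Y_0$. So no arc leaves the set of maximizers of $q/p$, and this set contains $r$. By
 \eqref{eq:vanish} we also have $D_\Phi(q,p)=0$, so $r$ maximizes $p/q$ as well. Hence $q/p$ is constant and $q=p$.
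\end{proof}

We call a potential \emph{order-strict} if it is not affine on any segment $[u,v]$ with $u\leq v$ and
$u\neq v$. This is much weaker than strict convexity. For instance, $-\log(1+a\cdot u)$ with a positive vector
$a$ is order-strict, although its Hessian has rank one.

\begin{corollary}
 \label{cor:max}
 \begin{enumerate}
  \item[(a)] Let each local potential be strictly convex or pseudo-spherical, with mixtures allowed. The
  coincidence axiom holds if and only if the sets $\nu(y)$ cover $\Y$ and have a connected intersection graph.
  \item[(b)] Let all local potentials be order-strict, and let $|\Y\setminus\Y_0|\leq1$. The coincidence axiom
  holds if and only if $G$ is connected.
 \end{enumerate}
\end{corollary}
\begin{proof}
 (a) Any two points of $\nu(y)$ are joined by arcs in both directions, so the condition makes $\Gamma_\Phi$
 strongly connected. If the condition fails, some nonempty $C\subsetneq\Y$ contains every $\nu(y)$ that it
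 meets. Doubling $p$ on $C$ and normalizing gives $q\neq p$ with $D_\Phi(p,q)=0$.

 (b) Suppose that $d_y(f,g)=0$ and that the maximum of $g/f$ on $n(y)$ is attained at $y$. Then
 $u_y(g)\leq u_y(f)$ by \eqref{eq:ratio}, and order-strictness forces equality. Thus $y\to z$ for all
 $y\in\Y_0$ and $z\in b(y)$. If $G$ is connected, apply Theorem~\ref{thm:max} to the point outside $\Y_0$, or
 to any point if $\Y_0=\Y$. If $G$ is disconnected, double $p$ on one component.
\end{proof}

No potential can be added to the class in (b). To see this, let $F$ be affine on
$[u,v]\subset\Rbb_{++}^d$ with $u\leq v$ and $u\neq v$. Join $y$ to $z_1,\dots,z_d$, join $y'$ to
$z_1',\dots,z_d'$, and join $z_i$ to $z_i'$ whenever $u_i<v_i$. This graph is connected. Put $F$ at $y$ and
$y'$. In the order $(y,z,y',z')$, take $f=(1,u,1,v)$ and $g=(1,v,M,Mu)$ with $M>\max_i(v_i/u_i)^2$. Then
$d_y=d_{y'}=0$. At every other point the vector \eqref{eq:ratio} is zero or has entries of both signs, so it is
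orthogonal to some positive $a$. With the potential $-\log(1+a\cdot u)$ at that point, we obtain
$D_\Phi(f,g)=0$, although $g/f$ is not constant.

\subsection{Symmetric Local Potentials}

We next consider potentials that treat all neighbors alike, that is, are invariant under permutations of
their arguments. The potentials of pseudo-likelihood, ratio matching, and the local density-power and
pseudo-spherical scores are all symmetric and analytic.

\begin{definition}
 Let $F$ be symmetric, analytic, convex and non-affine on $\Rbb_{++}^d$. It is \emph{nondegenerate} if
 $\det\nabla^2F\not\equiv0$. Otherwise, it is of \emph{sum type} if it depends only on $\sum_iu_i$, and
 \emph{ruled} if it does not. A ruled $F$ is \emph{conical with parameter} $c\in[0,\infty]$ if
 $u+c\1\in L_F(u)$ for all $u$, where $u+\infty\1$ is read as $\1$.
\end{definition}

For $d=1$ only the nondegenerate case occurs. A potential of sum type is a strictly convex function of the
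sum, so $L_F(u)=\1^\perp$ for all $u$. For finite $c$, the conical condition says that
$F(u)-(u+c\1)\cdot\nabla F(u)$ is constant. By Euler's relation, this means that $F$ is a constant plus a
1-homogeneous function of $u+c\1$. For $c=\infty$ the condition says that $\1\cdot\nabla F$ is constant.

Symmetry restricts the flat directions severely, because a line whose direction is not of one strict sign must
cross a hyperplane of symmetry.

\begin{lemma}
 \label{lem:sym}
 Let $F$ be symmetric, analytic and convex on $\Rbb_{++}^d$.
 \begin{enumerate}
  \item[(a)] If $L_F(u)$ contains no vector $e_i-e_j$ with $i\neq j$, then it is $\{0\}$ or is spanned by a
  positive vector.
  \item[(b)] If $F$ is ruled, then $k(F)=1$ and $L_F(\1)=\Rbb\1$. Moreover, $L_F(u)$ is spanned by a positive
  vector for almost every $u$, and for all $u$ near $\1$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 If $v_i=v_j$, the transposition of $i$ and $j$ fixes $v$ and preserves $L_F(v)$. Subtracting from $w$ its
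 transposed copy gives
 \begin{align}
  \label{eq:reflect}
  v_i=v_j,\quad w\in L_F(v),\quad w_i\neq w_j\quad\Longrightarrow\quad e_i-e_j\in L_F(v).
 \end{align}

 (a) Suppose that $0\neq w\in L_F(u)$ and that neither $w$ nor $-w$ is positive. After a change of sign, $w$
 has a positive and a nonpositive coordinate. Let $i$ maximize and $j$ minimize $w_x/u_x$, so that
 $w_i>0\geq w_j$. The point $v=u+tw$ lies in the orthant for $-u_i/w_i<t<u_j/|w_j|$, where the upper bound may
 be infinite. The difference $v_i-v_j$ is negative near the lower end and positive near the upper end. At its
 zero, \eqref{eq:reflect} gives $e_i-e_j\in L_F(v)=L_F(u)$, a contradiction. Finally, every subspace of
 dimension at least two contains a nonzero vector with a zero coordinate, so $\dim L_F(u)\leq1$.

 (b) Suppose that $(\partial_i-\partial_j)^2F\equiv0$ for some $i\neq j$. Then $F$ is affine on each chord of
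 the orthant in direction $e_i-e_j$. The transposition reverses the chord, so $F$ is constant on it. By symmetry
 this holds for all pairs, and $F$ depends only on the sum, which is excluded. Hence (a) applies at almost every
 $u$, and Lemma~\ref{lem:flat}(c) gives $k(F)=1$ and the claim for almost every $u$.

 For $s>0$, the space $L_F(s\1)$ is nonzero and permutation invariant, and it is not $\Rbb^d$ because $F$ is
 not affine. It is therefore $\Rbb\1$ or $\1^\perp$. If it were $\1^\perp$ for all $s$, then $F$ would be affine
 and symmetric, hence constant, on every slice of constant sum. So it is $\Rbb\1$ for some $s$, and then for
 $s=1$ by Lemma~\ref{lem:flat}(a). By Lemma~\ref{lem:flat}(b), no $e_i-e_j$ is flat at points near $\1$, and
 (a) applies there.
\end{proof}

In particular, the parameter of a conical potential is unique. Call $f\in\Fc$ \emph{simple} if each
$L_y(u_y(f))$ is $\{0\}$ or is spanned by a positive vector.

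\begin{lemma}
 \label{lem:bip}
 Let $G$ be connected, $\Y_0=\Y$, and $f$ simple. If $h\in H(f)$ is nonconstant, then $h_y\neq h_z$ on every
 edge, no $L_y(u_y(f))$ is $\{0\}$, and $G$ is bipartite.
\end{lemma}
\begin{proof}
 At each $y$, the differences $h_z-h_y$, $z\in b(y)$, are all zero, all positive or all negative. If they are
 zero at $y$, they are zero at each neighbor of $y$, and so everywhere. Thus every point is a strict local
 minimum or a strict local maximum of $h$, and adjacent points are of opposite kinds.
\end{proof}

We can now state the main result. A pair $(c,c')$ in $[0,\infty]$ is \emph{compatible} if $c=c'=0$ or
$c'=1/c$, with $1/0=\infty$ and $1/\infty=0$. A symmetric convex function is \emph{strictly Schur-convex} if it
strictly decreases whenever two unequal coordinates are replaced by their mean.

\begin{theorem}
 \label{thm:main}
 Let $G$ be connected and $\Y_0=\Y$. Let every $\phi_y$ be symmetric, analytic, convex and non-affine.
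 \begin{enumerate}
  \item[(i)] Suppose that $\Phi$ does not contain both a ruled potential and one of sum type. No distribution
  is identified if the following three conditions hold:
  \begin{enumerate}
   \item[(E1)] $G$ is bipartite;
   \item[(E2)] every $\phi_y$ is ruled;
   \item[(E3)] along each cycle of $G$ the potentials are conical, and their parameters alternate between the
   two members of a compatible pair.
  \end{enumerate}
  In every other case, almost every distribution is identified.
  \item[(ii)] Suppose that every $\phi_y$ is strictly Schur-convex. The coincidence axiom holds if $G$ is
  non-bipartite or some $\phi_y$ is strictly convex. If every $\phi_y$ is ruled, it holds if and only if $G$ is
  non-bipartite.
 \end{enumerate}
\end{theorem}
\begin{proof}
 (i) Each map $u_y:\Pc\to\Rbb_{++}^{b(y)}$ is analytic and onto. So a property of almost every $u$ holds at
 $u_y(p)$ for almost every $p$.

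 Assume first that no potential is ruled. For almost every $p$, each $L_y(u_y(p))$ is $\{0\}$ or $\1^\perp$.
 If $h\in H(p)$ attains its maximum at $y$, then $(p_z(h_z-h_y))_z$ is nonpositive with sum zero, so it
 vanishes. By connectivity $h$ is constant, and $p$ is identified by \eqref{eq:H}.

 Assume next that no potential is of sum type. By Lemmas~\ref{lem:flat}(c) and~\ref{lem:sym}(b), almost every
 $p$ is simple and has $L_y(u_y(p))=\{0\}$ for all nondegenerate $\phi_y$. If (E1) or (E2) fails, such a $p$ is
 identified by Lemma~\ref{lem:bip}. So let (E1) and (E2) hold. Lemma~\ref{lem:cycle} in
 Appendix~\ref{app:cycle} shows that (E3) holds if no distribution is identified. By Theorem~\ref{thm:01},
 almost every distribution is therefore identified if (E3) fails.

 It remains to treat the case where (E1)--(E3) hold. Let $\Y_1,\Y_2$ be the two sides of $G$, let $p$ be
 simple, and let the positive vector $w^y$ span $L_y(u_y(p))$. A \emph{piece} of $G$ is a bridge or a maximal
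 2-connected subgraph. On each piece $B$ we construct a function $h$ such that
 \begin{align}
  \label{eq:piece}
  p_z(h_z-h_y)=t_yw^y_z\quad\text{for all adjacent }y,z\in B,\qquad t_y\neq0.
 \end{align}
 On a bridge, any two distinct values will do. In a 2-connected piece, any two edges lie on a common cycle.
 Hence the parameter is a constant $c$ on $B\cap\Y_1$ and a constant $c'$ on $B\cap\Y_2$, and $(c,c')$ is
 compatible. If $c=c'=0$, let $h$ be the indicator of $\Y_1$. Otherwise write $c=\mu/\lambda$ and
 $c'=\lambda/\mu$ with $\lambda,\mu\geq0$ not both zero, and put $h=\lambda/p$ on $\Y_1$ and $h=-\mu/p$ on
 $\Y_2$. With $u=u_y(p)$, the left side of \eqref{eq:piece} is then $-(\lambda u_z+\mu)$ for $y\in\Y_1$ and
 $\mu u_z+\lambda$ for $y\in\Y_2$, as required.

 Order the pieces so that each meets the union of the earlier ones in a single point $y$. On the new piece,
 replace $h$ by $\alpha+\beta h$ with $\beta\neq0$, chosen so that $h_y$ and $t_y$ agree with their earlier
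 values. The result is a nonconstant element of $H(p)$. Thus no simple $p$ is identified, and by
 Theorem~\ref{thm:01} no $p$ is.

 (ii) If $e_i-e_j\in L_y(u)$, then $\phi_y$ is affine on a chord that a transposition reverses. It is then
 constant on the chord, contrary to strict Schur convexity. By Lemma~\ref{lem:sym}(a) every $p$ is simple, and
 the first claim follows from Lemma~\ref{lem:bip} and \eqref{eq:H}. If $G$ is bipartite and all potentials are
 ruled, then $L_y(\1)=\Rbb\1$ for all $y$. For the uniform $p$, the indicator of one side then lies in $H(p)$.
\end{proof}

When all points carry the same potential, the restriction in (i) is automatically met, and the classification
is complete.

\begin{corollary}
 \label{cor:regular}
 Let $G$ be connected and $d$-regular with $d\geq2$, and let every point carry the same symmetric, analytic,
 convex, non-affine potential $F$. If $G$ is bipartite and $F(u)$ is a constant plus a 1-homogeneous function of
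 $u$ or of $u+\1$, then no distribution is identified. Otherwise almost every distribution is identified.
\end{corollary}
\begin{proof}
 The graph contains a cycle, and $(c,c)$ is compatible only for $c=0$ and $c=1$. A non-affine $F$ with either
 homogeneity property has a positive flat direction at every point, so it is ruled and conical. Now apply
 Theorem~\ref{thm:main}(i).
\end{proof}

\subsection{Local Potentials on a Subset of the Sample Space}

Let $\Y_0$ be arbitrary again. We say that $\phi_y$ has \emph{linear type} if there is a nonzero subspace
$V_y\subset\Rbb^{\Y}$ such that, for all $f,g\in\Fc$,
\begin{align*}
 d_y(f,g)=0\ \Longleftrightarrow\ g\in\Rbb f+V_y^\perp.
\end{align*}
Strictly convex and pseudo-spherical potentials have linear type, with $V_y$ spanned by the $e_z$,
$z\in\nu(y)$. The remaining family in~\cite{kt} is that of the extended composite likelihood,
\begin{align}
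 \label{eq:CL}
 \phi_y(u)=-\sum_{\ell}\log\Big(1+\sum_{z\in b_\ell(y)}u_z\Big),\qquad \bigcup_\ell b_\ell(y)=b(y).
\end{align}
We call the sets $b_\ell(y)$ the \emph{blocks} of $y$. This potential is affine on a segment exactly when each
block sum is constant on it. By \eqref{eq:ratio}, $d_y(f,g)=0$ therefore holds if and only if $h=g/f$ satisfies
\begin{align}
 \label{eq:mean}
 \sum_{z\in b_\ell(y)}f_z(h_z-h_y)=0\quad\text{for all }\ell.
\end{align}
So \eqref{eq:CL} has linear type, with $V_y$ spanned by $e_y$ and the indicator vectors of the blocks.

For $A\subset\Y_0$ let $V_A=\sum_{y\in A}V_y$, and define
\begin{align*}
 r(\Phi)=\min_\pi\sum_{A\in\pi}(\dim V_A-1),
\end{align*}
where $\pi$ ranges over the partitions of $\Y_0$ into nonempty sets. We use a theorem of
Lov\'asz~\cite{lovasz}, proved in full in \cite[Sections~5--7]{rw}: for any finite family of nonzero subspaces
$V_y$, this minimum equals $\dim\sum_y(V_y\cap x^\perp)$ for all $x$ outside the zeros of a nonzero
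polynomial. The minimum can be computed in polynomial time from rational bases of the subspaces
\cite[Theorem~1.6]{rw}.

\begin{theorem}
 \label{thm:partition}
 Let all local potentials have linear type. The convex set $\{q\in\Pc\,|\,D_\Phi(p,q)=0\}$ has dimension at
 least $N-1-r(\Phi)$ for every $p\in\Pc$, and exactly this dimension for almost every $p$. In particular, almost
 every distribution is identified if
 \begin{align*}
  \sum_{A\in\pi}(\dim V_A-1)\geq N-1\quad\text{for every partition $\pi$ of $\Y_0$},
 \end{align*}
 and none is identified otherwise.
\end{theorem}
\begin{proof}
 The set is the intersection of $\Pc$ with $\bigcap_y(\Rbb p+V_y^\perp)$. This subspace contains $p$, and its
 orthogonal complement is $M(p)=\sum_y(V_y\cap p^\perp)$. So the set has dimension $N-1-\dim M(p)$.

 No $p\in\Pc$ is orthogonal to a $V_y$. Otherwise $d_y(g,p)=0$ for all $g\in\Fc$. Then $d_y(p,g)=0$ by
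 \eqref{eq:vanish}, so $\Fc\subset V_y^\perp$ and $V_y=\{0\}$. Hence $\dim(V_A\cap p^\perp)=\dim V_A-1$.
 Since $M(p)\subset\sum_{A\in\pi}(V_A\cap p^\perp)$ for every $\pi$, we get $\dim M(p)\leq r(\Phi)$. As $M(p)$
 is unchanged by rescaling $p$, Lov\'asz's theorem gives equality for almost every $p\in\Pc$.
\end{proof}

Passing from almost every distribution to every distribution changes the nature of the problem. The potentials
\eqref{eq:CL} are order-strict, so connectivity decides the coincidence axiom when at most one point lacks a
potential. With two such points the question is already intractable.

\begin{theorem}
 \label{thm:hard}
 Given $G$, $\Y_0$ and the blocks in \eqref{eq:CL} as explicit lists, it is coNP-hard to decide whether the
 coincidence axiom holds. This remains true when $G$ is connected and $|\Y\setminus\Y_0|=2$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}.

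\section{Examples}
\label{sec:examples}

In this section $\Y_0=\Y$.

\subsection{Extended Composite Likelihood}

On a general sample space, strict propriety of the score generated by \eqref{eq:CL} was obtained in
\cite[Theorem~7]{kt} and the discussion following it. The hypothesis there is that the indicator vectors of the
blocks span $\Rbb^{b(y)}$, which requires at least $|b(y)|$ blocks at each point. By
Corollary~\ref{cor:max}(b), this hypothesis can be deleted. For any choice of blocks, the score is strictly
proper if and only if $G$ is connected. The single block $b(y)$ is enough.

\subsection{Shifted Pseudo-spherical Potentials}

For $d\geq2$, $0\leq c<\infty$ and $\gamma>0$, the potential $\|u+c\1\|_{1+\gamma}$ is strictly Schur-convex and
conical with parameter $c$. The potentials $\log\sum_ie^{u_i}$ and $\sum_{i<j}(u_i-u_j)^2$ have the same
properties with $c=\infty$. None of them is order-strict. Nevertheless, Theorem~\ref{thm:main}(ii) shows that
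any mixture of them gives a strictly proper score on every connected non-bipartite graph of minimum degree at
least two.

On the hypercube $\{\pm1\}^D$ with $D\geq2$ and a common potential, the answer depends on $c$. For $c=0$ and
$c=1$ no distribution is identified. The reasons differ. For $c=0$ the divergence cannot detect multiplying $p$
by a function of the parity. For $c=1$ it cannot detect adding a multiple of the parity $\prod_iy_i$ to $p$. For
every other $c$, almost every distribution is identified but the uniform one is not. Thus ``almost every''
cannot be replaced by ``every'' in Theorem~\ref{thm:main}(i) or Corollary~\ref{cor:regular}.

Ruled potentials need not be conical. Let $F(u)$ be the Euclidean distance from $u$ to a permutation-invariant
solid ellipsoid that is disjoint from the orthant and is not a ball. Its flat lines are normals of the
ellipsoid, which are neither concurrent nor parallel. By Corollary~\ref{cor:regular}, this potential identifies
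almost every distribution on every connected $d$-regular graph.

\subsection{Mixing Ruled Potentials with Potentials of Sum Type}

Let $G$ be the complete graph on $\{1,2,3,4\}$ with the edge $\{1,2\}$ removed. Put pseudo-spherical potentials
at $1$ and $2$, and put \eqref{eq:CL} with a single block at $3$ and $4$. Every $V_y$ is orthogonal to
$e_1-e_2$, so no distribution is identified, although $G$ is not bipartite. The restriction in
Theorem~\ref{thm:main}(i) therefore cannot simply be dropped.

\section{Conclusion}
\label{sec:conclusion}

Strict convexity of the local potentials is far from necessary for a composite local Bregman divergence to
identify distributions. For a common non-affine symmetric analytic potential on a connected regular graph, the
only obstructions at a typical distribution are the multiplicative and additive parity perturbations of a
bipartite graph. For the coincidence axiom itself, connectivity suffices for order-strict potentials, and
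connectivity together with an odd cycle suffices for strictly Schur-convex analytic ones.

Two questions remain open. We have no classification when ruled potentials are mixed with potentials of sum
type, except when all of them have linear type and Theorem~\ref{thm:partition} applies. Our results are also
qualitative. It would be useful to know how the accuracy of the estimator deteriorates as the true distribution
approaches the exceptional set.

\appendix

\section{Potentials along a Cycle}
\label{app:cycle}

\begin{lemma}
 \label{lem:cycle}
 Let $G$ be connected and bipartite, let $\Y_0=\Y$, and let every $\phi_y$ be ruled. If no distribution is
 identified, then (E3) holds.
\end{lemma}
\begin{proof}
 A chord splits a cycle into two shorter cycles that share an edge, and the parameters at the ends of this edge
 determine the pair for both. By induction it suffices to treat a chordless cycle $y_0,\dots,y_{2K-1}$ with
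 $K\geq2$. Indices are taken modulo $2K$.

 By Lemma~\ref{lem:sym}(b), there is an open interval $J\ni1$ such that for all $f\in J^{\Y}$ every
 $L_y(u_y(f))$ is spanned by a positive vector. For each such $f$ there is a nonconstant $h\in H(f)$ by
 \eqref{eq:H}, and it takes distinct values at adjacent points by Lemma~\ref{lem:bip}.

 Let $\omega$ denote the values of $f$ off the cycle, and let $z,z'$ be the two neighbors of $y_i$ on the cycle.
 Given $f_z=s$, $f_{z'}=s'$ and $f_{y_i}=t$, put $u=u_{y_i}(f)$, let $w$ span $L_{y_i}(u)$, and define
 \begin{align*}
  R_i(s,s';t)=\frac{w_z/u_z}{w_{z'}/u_{z'}}.
 \end{align*}
 This function also depends on the values of $\omega$ on $b(y_i)$, and it is continuous by
 Lemma~\ref{lem:flat}(b). Since $\phi_{y_i}$ is symmetric, $R_i$ does not depend on which of the two neighbors
 is called $z$, and $R_i(s,s;t)=1$. By the definition of $H(f)$,
 \begin{align}
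  \label{eq:R}
  \frac{h_z-h_{y_i}}{h_{z'}-h_{y_i}}=R_i(f_z,f_{z'};f_{y_i}).
 \end{align}

 \medskip\noindent\emph{Step 1: reduction to four values.}
 Take $\alpha,\alpha',\beta,\beta'\in J$. Let $f$ equal $\alpha'$ at $y_0$, $\beta'$ at $y_1$, $\alpha$ at the
 other even points of the cycle, and $\beta$ at the other odd points. For $3\leq i\leq 2K-2$, equation
 \eqref{eq:R} gives $h_{y_{i-1}}=h_{y_{i+1}}$. So $h$ takes values $A',B',A,B$ in the same pattern as $f$.
 At $y_0,y_2,y_1,y_{-1}$, equation \eqref{eq:R} reads
 \begin{align}
  \label{eq:even}
  \frac{B'-A'}{B-A'}&=R_0(\beta',\beta;\alpha'), & \frac{B'-A}{B-A}&=R_2(\beta',\beta;\alpha),\\
  \label{eq:odd}
  \frac{A'-B'}{A-B'}&=R_1(\alpha',\alpha;\beta'), & \frac{A'-B}{A-B}&=R_{-1}(\alpha',\alpha;\beta).
 \end{align}
 For $\alpha'=\alpha$, \eqref{eq:odd} gives $A'=A$, and then \eqref{eq:even} gives $R_0=R_2$. The cycle can be
 labeled from any starting point. Hence $R_i$ is one function $\rho$ for all even $i$ and one function $\sigma$
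 for all odd $i$. Subtracting both equations in \eqref{eq:odd} from $1$ and using the second equation in
 \eqref{eq:even}, we obtain
 \begin{align}
  \label{eq:key}
  1-\sigma(\alpha',\alpha;\beta)=\rho(\beta',\beta;\alpha)\,\big(1-\sigma(\alpha',\alpha;\beta')\big)
 \end{align}
 for all $\alpha,\alpha',\beta,\beta'$ and $\omega$.

 \medskip\noindent\emph{Step 2: the potential $F=\phi_{y_0}$ is conical.}
 Write $L=L_F$, $z=y_1$ and $z'=y_{-1}$. Define the analytic vector field
 \begin{align*}
  W(u)=\mathrm{adj}\big(\nabla^2F(u)\big)\,\1,
 \end{align*}
 where $\mathrm{adj}$ is the adjugate matrix. It vanishes where the nullity of the Hessian exceeds one. Where the
 nullity is one, the adjugate is a positive multiple of $ww^T$, with $w$ spanning $L(u)$. Thus $W(u)\in L(u)$
 for all $u$, and $W(u)$ is positive at the points near $\1$ of nullity one. In particular, $W\neq0$ on a dense
 open set. Moreover, $W$ commutes with permutations of the coordinates. An analytic identity for one pair of
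 coordinates of $W$ on an open set therefore extends to the whole orthant and to every pair.

 \smallskip\noindent\emph{Case 1: $\sigma(\alpha',\alpha;\beta_0)\neq1$ for some $\alpha,\alpha',\beta_0$ and
 $\omega$.}
 Fix $\alpha$, $\alpha'$ and the values of $\omega$ on the side of $G$ that contains $y_0$. The function
 $\sigma=R_1$ does not involve the other values of $\omega$, which include all those on $b(y_0)$. On an open
 interval $J'\subset J$ around $\beta_0$, the function $1-\sigma(\alpha',\alpha;\cdot)$ has a constant sign. Put
 $\chi(s)=s/|1-\sigma(\alpha',\alpha;\alpha s)|$ for $\alpha s\in J'$. By \eqref{eq:key}, the vector $w$ spanning
 $L(u)$ satisfies
 \begin{align}
  \label{eq:chi}
  w_z/w_{z'}=\chi(u_z)/\chi(u_{z'})
 \end{align}
 on the open box $Q$ on which $\alpha u_z,\alpha u_{z'}\in J'$ and the other coordinates of $\alpha u$ lie in $J$.

 Let $u\in Q$ have $(u_z,u_{z'})=(s,s')$, and scale $w$ so that $(w_z,w_{z'})=(\chi(s),\chi(s'))$. Since
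 $L(u+tw)=L(u)$, equation \eqref{eq:chi} at $u+tw$ gives, for small $t\neq0$,
 \begin{align*}
  \frac{\chi(s+t\chi(s))-\chi(s)}{t\chi(s)}=\frac{\chi(s'+t\chi(s'))-\chi(s')}{t\chi(s')}.
 \end{align*}
 The function $\chi$ is differentiable at some point, because the left side of \eqref{eq:chi} equals
 $W_z/W_{z'}$ near any point of $Q$ where $W\neq0$. Taking that point as $s'$, we see that $\chi$ is
 differentiable everywhere with a constant derivative. So $\chi(s)=\lambda s+\mu$ with $(\lambda,\mu)\neq(0,0)$.

 The identity $W_z(u)(\lambda u_{z'}+\mu)=W_{z'}(u)(\lambda u_z+\mu)$ holds on $Q$, hence everywhere and for all
 pairs. Thus $\lambda u+\mu\1\in L(u)$ wherever $W(u)\neq0$, and so for all $u$ by Lemma~\ref{lem:flat}(b). If
 $\lambda\mu<0$, the point $-(\mu/\lambda)\1$ lies in the orthant and belongs to $Z(u)$ for every $u$. Then $F$
 would be affine. Hence $F$ is conical with parameter $\mu/\lambda\in[0,\infty]$.

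 \smallskip\noindent\emph{Case 2: $\sigma\equiv1$.}
 Now $A'=A$ by \eqref{eq:odd}, and \eqref{eq:even} shows that $\rho(\beta',\beta;\alpha)$ does not depend on
 $\alpha$. Changing $\alpha$ rescales $u_{y_0}(f)$. Hence $W_z(\tau u)W_{z'}(u)=W_{z'}(\tau u)W_z(u)$ on an open
 set of pairs $(\tau,u)$, and so everywhere and for all pairs of coordinates. By density and
 Lemma~\ref{lem:flat}(b),
 \begin{align*}
  W(u)\in L(\tau u)\quad\text{for all $u$ and all $\tau>0$}.
 \end{align*}
 If $W(u)$ is always a multiple of $u$, then $F$ is conical with parameter $0$. Otherwise there is a nonempty
 open set $O$ on which $W(u)$ is positive and is not a multiple of $u$.

 Fix $u\in O$ and put $w=W(u)$, so that $\ker\nabla^2F(u)=\Rbb w$. Let $\Sigma$ be the intersection of the
 orthant with the plane spanned by $u$ and $w$. The second derivative of $F$ in direction $w$ vanishes at the
 points $\tau u+tw$ with $\tau$ near $1$ and $t$ small. These fill an open part of $\Sigma$, so the derivative
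 vanishes on all of $\Sigma$. Hence $w\in L(v)$ for all $v\in\Sigma$.

 Let $u_x/w_x$ attain its minimum $\theta_-$ at $i$ and its maximum $\theta_+>\theta_-$ at $j$. The vectors
 $u-\theta_-w$ and $\theta_+w-u$ are nonnegative and have a positive sum, so the open segment between them lies
 in $\Sigma$. The $i$th coordinate minus the $j$th is negative at the first vector and positive at the second.
 So some $v\in\Sigma$ has $v_i=v_j$. Suppose that $w_i\neq w_j$. Then $v$ and $w$ are linearly independent. By
 \eqref{eq:reflect} and Lemma~\ref{lem:flat}(a), $e_i-e_j$ is flat at all points $\tau v+tw$ with $\tau$ near $1$
 and $t$ small. As before, $(\partial_i-\partial_j)^2F$ vanishes on $\Sigma$, and in particular at $u$. The
 Hessian is positive semidefinite, so $e_i-e_j\in\ker\nabla^2F(u)=\Rbb w$. This is impossible because $w$ is
 positive. Hence $w_i=w_j$.

 We have shown that $\prod_{i\neq j}(W_i-W_j)$ vanishes on $O$. So one factor vanishes identically, and by
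 symmetry all do. Thus $\1\in L(u)$ for all $u$, and $F$ is conical with parameter $\infty$.

 \medskip\noindent\emph{Step 3: the parameters are compatible.}
 By relabeling, Step~2 applies to every point of the cycle. Write the parameters at $y_0$ and $y_1$ as
 $c=\mu/\lambda$ and $c'=\mu'/\lambda'$. Then
 \begin{align*}
  \rho(\beta',\beta;\alpha)=\frac{\lambda+\mu\alpha/\beta'}{\lambda+\mu\alpha/\beta},\qquad
  \sigma(\alpha',\alpha;\beta)=\frac{\lambda'+\mu'\beta/\alpha'}{\lambda'+\mu'\beta/\alpha}.
 \end{align*}
 These functions determine $c$ and $c'$. By Step~1, the parameter is therefore $c$ at all even points and $c'$
 at all odd points. If $\mu'\neq0$, substituting $\sigma$ into \eqref{eq:key} with $\alpha'\neq\alpha$ gives
 \begin{align*}
  \rho(\beta',\beta;\alpha)=\frac{\mu'+\lambda'\alpha/\beta'}{\mu'+\lambda'\alpha/\beta},
 \end{align*}
 so $c=1/c'$. If $\mu\neq0$, the same follows by exchanging the even and odd points. In the remaining case
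 $c=c'=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

The coincidence axiom fails if and only if the equations \eqref{eq:mean}, for all $y\in\Y_0$, have a solution
with $f\in\Fc$ and $h\in\Rbb^{\Y}$ nonconstant. Here $h$ need not be positive, since adding a constant preserves
the equations. We reduce from \textsc{Set Splitting}, which is NP-complete~\cite{gj}. The input consists of
nonempty subsets of $\{1,\dots,n\}$. The question is whether there are signs
$\varepsilon_1,\dots,\varepsilon_n\in\{\pm1\}$ such that each subset receives both signs. The encoding of
signs by free positive weights is in the spirit of the hardness result for sign-solvable linear systems
in~\cite{klm}.

Let $X=\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$. Let $\mathcal T$ consist of the sets $\{x_j,\bar x_j\}$, the sets
$\{x_i,x_j,\bar x_j\}$ with $i\neq j$, and the sets $\{x_i\,|\,i\in I\}$ for the input subsets $I$. The
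\emph{core} consists of $X$, two points $o$ and $v_*$, and a point $v_{T,x}$ for each $T\in\mathcal T$ and
$x\in T$. The space $\Y$ consists of the core, two points $s$ and $t$, and two points $s_y,t_y$ for each core
point $y$. Put $\Y_0=\Y\setminus\{s,t\}$, and assign blocks as follows.
\begin{itemize}
 \item The point $v_{T,x}$ has the block $\{x\}$, and $v_*$ has the block $\{x_1\}$.
 \item The point $o$ has the block $\{v_*,s\}$ and, for each $T\in\mathcal T$, the block
 $\{v_{T,x}\,|\,x\in T\}$.
 \item The point $s_y$ has the block $\{y,s\}$, and $t_y$ has the block $\{y,t\}$.
\end{itemize}
Form $G$ by joining each point to the members of its blocks. Then give each core point $y$ its whole
neighborhood $b(y)$ as a last block. The graph is connected, the blocks of each $y\in\Y_0$ cover $b(y)$, and the
construction has polynomial size.

Suppose that splitting signs exist. After a global change of sign, $\varepsilon_1=1$. Put $h_o=0$,
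$h_{x_i}=\varepsilon_i$, $h_{\bar x_i}=-\varepsilon_i$, $h_{v_{T,x}}=h_x$, $h_{v_*}=1$, $h_s=-2$ and $h_t=2$.
Let $f=1$ on $X\cup\{o,s,t\}$ and $f_{v_*}=2$. Since $h$ takes both signs on each $T$, the weights
$f_{v_{T,x}}>0$ can be chosen to satisfy the corresponding equation at $o$. Define $h_{s_y}$ and $h_{t_y}$ by
their own equations, so that $h_{s_y}<h_y<h_{t_y}$. The weights $f_{s_y}$ and $f_{t_y}$ occur only in the last
block of $y$. By the two strict inequalities, they can be chosen positive and so as to satisfy that equation.
Hence the axiom fails.

Conversely, let $(f,h)$ be a solution with $h$ nonconstant, and assume $h_o=0$. Then $h_{v_{T,x}}=h_x$ and
$h_{v_*}=h_{x_1}$. On each $T\in\mathcal T$, the function $h$ either vanishes or takes both signs. Suppose that
$h_{x_j}=0$ for some $j$. The sets $\{x_j,\bar x_j\}$ and $\{x_i,x_j,\bar x_j\}$ force $h_{x_i}=0$ for all $i$,
and hence $h=0$ on the core. The block $\{v_*,s\}$ gives $h_s=0$, so all $h_{s_y}$ vanish. The last block of $o$
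gives $h_{t_o}=0$, so $h_t$ and all $h_{t_y}$ vanish. This contradicts the choice of $h$. Therefore no $h_{x_j}$
is zero, and the signs of $h_{x_1},\dots,h_{x_n}$ split every input subset. \qed

\end{document}
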